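\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\bdelta}{\bm{\delta}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\beps}{\bm{\varepsilon}}
\newcommand{\teps}{\tilde{\bm{\varepsilon}}}
\newcommand{\brho}{\bm{\rho}}

\title{Estimation of matrix-weighted and coordinatewise losses for
arbitrary estimators of multivariate normal means, with applications to
confidence ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let a $p$-variate normal mean $\btheta$ be observed with covariance
$\sigma^2\bm{I}_p$, where $\sigma^2$ is estimated with $n$ degrees of
freedom. An estimator $\bdelta$ and a symmetric weight matrix $\bm{B}$ of
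norm at most one are computed from these data by measurable rules, with no
assumption of continuity or stability. We construct an estimator of
$(\bdelta-\btheta)'\bm{B}(\bdelta-\btheta)$ that accesses the rules only by
rerunning them on perturbed data. Its error is negligible relative to
$p\sigma^2+\|\bdelta-\btheta\|^2$, uniformly in $(\btheta,\sigma^2)$, if
$p,n\to\infty$ and $\bm{B}$ is nearly block diagonal: for a fixed partition,
the block sizes and the sum of squares of the off-block entries are
$o(p/\log^2p)$. For unrestricted $\bm{B}$ and $n\gg\log^2p$, the same holds
for every $\btheta$ on average over intervals of $\log\sigma^2$ of length
$h\gg p^{-1/2}\log p$. These results give critical values for confidence
ellipsoids shaped by estimated MSE matrices. We also show that any average of
data-dependent 1-Lipschitz coordinatewise losses can be estimated with mean
squared error of order $\sigma^2(1/\log p+n^{-1/2})$. This order is optimal,
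even for losses that do not depend on the data.
\end{abstract}

\section{Introduction.}
\label{sec:1}

A shrinkage estimator is of limited use unless it comes with a statement of
its precision. For least squares this statement is an estimated covariance
matrix, which yields standard errors and a confidence ellipsoid. Carter et
al.~\cite{Carter} sought the same for the James--Stein estimator. They derived
an unbiased estimator $\hat{\bm{M}}$ of its mean squared error (MSE) matrix
and proposed confidence sets of the form
\begin{equation}
\label{ellipsoid}
\{\btheta : (\bdelta-\btheta)'\hat{\bm{M}}^{-1}(\bdelta-\btheta)\le c\}.
\end{equation}
Wan et al.~\cite{Wan} treated other smooth shrinkage factors. The unbiased
matrix need not be positive definite, and Kubokawa and Srivastava~\cite{KS}
and Hara~\cite{Hara} supplied positive definite replacements. The choice of $c$
remained unresolved. In Hara's simulations the usual $F$ critical value gives
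small ellipsoids that can undercover. He recovered the coverage numerically by
enlarging them to the volume of the usual confidence ball.

To choose $c$ well, one needs to know approximately the value of the quadratic
form in (\ref{ellipsoid}) at the true mean. This is a problem of loss
estimation in which the loss function itself is computed from the data. The
same problem arises when one asks what fraction of a list of reported
intervals contain their targets. In current practice both the estimator and the
weights may come from thresholding, model selection or a program whose
internal structure is unknown.

Earlier work mostly concerns a fixed quadratic loss. Stein's unbiased risk
estimate~\cite{Stein}, its improvements~\cite{Johnstone,FW}, and the variance
formula of Bellec and Zhang~\cite{BZ} require weak differentiability.
Tibshirani~\cite{Tibshirani} and Mikkelsen and Hansen~\cite{MH} allow certain
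discontinuities. Confidence balls based on estimated losses were developed by
Li~\cite{Li} and Beran and D\"umbgen~\cite{BD} for particular estimators, and
by Robins and van der Vaart~\cite{RV} with sample splitting.
Wainwright~\cite{Wainwright} bounds prediction error by refitting, under
conditions on the fitting method. The randomization methods of
Tian~\cite{Tian}, Oliveira et al.~\cite{OLT} and Leiner et al.~\cite{Leiner}
need no smoothness, but they assess the rule applied to noisier data. For a
discontinuous rule, that output may be unrelated to the one actually reported.

In this article we estimate data-dependent losses of the reported output. The
main tool (Theorem~\ref{th:transfer}) converts an assessment of a rule at
perturbed data into an assessment at the original data, provided that the
perturbation hardly changes the distribution of the data. The output of the
rule may change completely. We perturb the data repeatedly and learn a
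positive definite surrogate for the loss matrix while moving back along the
resulting chain. There are three consequences.
\begin{itemize}
\item The quadratic form in (\ref{ellipsoid}), suitably normalized, can be
estimated for every center and every nearly block diagonal weight matrix,
uniformly in the parameters (Theorem~\ref{th:block}). Diagonal weights,
diagonal plus low rank weights and weights with a narrow band are included.
\item The structural condition can be dropped if the risk is averaged over a
short interval of noise levels (Theorem~\ref{th:full}).
\item Averages of Lipschitz coordinatewise losses can be estimated at the
optimal worst-case rate. Arbitrary dependence of the losses on the data costs
at most a constant factor in this rate (Theorem~\ref{th:coord}).
\end{itemize}
The ingredients of the construction are borrowed. The perturbation step
follows \cite{Tian,OLT}. The matrix update and its one-step inequality are
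those of the matrix exponentiated gradient method of Tsuda et
al.~\cite{TRW}, used for online learning of quantum states by Aaronson et
al.~\cite{Aaronson}. The mixing step is that of Herbster and
Warmuth~\cite{HW}. Bounding accumulated information by an entropy is also
familiar from the pinning argument of Montanari~\cite{Montanari}.

Section~\ref{sec:2} fixes the model and collects facts on Gaussian
perturbations. Section~\ref{sec:3} gives the recursive estimator and the
results for matrix weights, and Section~\ref{sec:4} treats coordinatewise
losses. Confidence sets are constructed in Section~\ref{sec:5}.
Section~\ref{sec:6} describes what remains open. The longer proofs are in the
Appendix.

\section{Preliminary facts on weighted losses and perturbed data}
\label{sec:2}

We observe independent
\begin{equation}
\label{model}
\bm{X}\sim \mathrm{N}_p(\btheta,\sigma^2\bm{I}_p),\qquad S\sim\sigma^2\chi^2_n,
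\end{equation}
with $p\ge3$, $n\ge1$ and $(\btheta,\sigma^2)$ unknown. This is the canonical
form of a normal linear regression. Put
\[
\beps=\bm{X}-\btheta,\qquad \hat\sigma^2=S/n,\qquad V=\hat\sigma^2/\sigma^2 .
\]
Then $\E(V-1)^2=2/n$ and $\Pr(V\notin[1/2,2])\le8/n$. For matrices,
$\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and
trace norms. We write $\TV$ for total variation distance, and $x\lesssim y$ if
$x\le Ky$ for an absolute constant $K$. All rules are Borel measurable.

The MSE matrix of an estimator $\bdelta(\bm{X},S)$ is the expectation of the
loss matrix $(\bdelta-\btheta)(\bdelta-\btheta)'$. For general $\bdelta$, even
its trace cannot be estimated with error $o(p\sigma^2)$. For example, take
$\bdelta=\bm{X}1\{X_1\le0\}$, $\sigma=1$ and $\btheta=(\theta_1,0,\ldots,0)'$.
The MSEs at $\theta_1=0$ and $\theta_1=1$ differ by order $p$, while these two
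points cannot be distinguished consistently. The coverage of
(\ref{ellipsoid}), however, involves only the realized quantity
\begin{equation}
\label{Q}
Q=(\bdelta-\btheta)'\bm{B}(\bdelta-\btheta)
 =\bm{g}'\bm{B}\bm{g}+2\bm{g}'\bm{B}\beps+\beps'\bm{B}\beps,
\qquad \bm{g}=\bdelta-\bm{X},
\end{equation}
where $\bm{B}=\bm{B}(\bm{X},S)$ is symmetric and is normalized by
$\|\bm{B}\|\le1$.

For constant $\bm{B}$, the last term of (\ref{Q}) is close to
$\sigma^2\tr\bm{B}$. This fails for data-dependent weights. If
$\btheta=\bm{0}$ and $\bm{B}$ projects on the coordinates with
$|X_i|>\hat\sigma$, the two quantities are about $0.80p\sigma^2$ and
$0.32p\sigma^2$ for large $p$ and $n$.

Suppose that we add noise $\bm{Z}$ to $\bm{X}$ and compute the weights from the
sum. Then $\bm{Z}$ carries information about $\teps=\beps+\bm{Z}$ which the
weights have not used. The next two lemmas quantify this. In both, $\sigma=1$,
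we condition on $\hat\sigma^2=V\in[1/2,2]$, and
\[
0<t\le1,\qquad s=tV,\qquad a=s/(1+s).
\]

\begin{lemma}
\label{lem:dense}
Let $\beps\sim\mathrm{N}_d(\bm{0},\bm{I})$ and
$\bm{Z}\sim\mathrm{N}_d(\bm{0},s\bm{I})$ be independent. Then
$\bm{Z}\mid\teps\sim\mathrm{N}_d(a\teps,a\bm{I})$. For a vector $\bm{b}$ with
$\|\bm{b}\|\le1$ and a symmetric $\bm{D}$ with $\|\bm{D}\|\le2$, both held
fixed in this conditional distribution, put
\[
H_{\bm{b}}=\frac{\bm{b}'\bm{Z}}{t\hat\sigma},\qquad
H_{\bm{D}}=\frac1{t^2}\left\{\frac{\bm{Z}'\bm{D}\bm{Z}}{\hat\sigma^2}
-t(1-t)\tr\bm{D}\right\}.
\]
Then
\begin{align*}
|\E[H_{\bm{b}}\mid\teps]-\bm{b}'\teps|&\lesssim(|V-1|+t)\|\teps\|,\\
|\E[H_{\bm{D}}\mid\teps]-\teps'\bm{D}\teps|&\lesssim(|V-1|+t)(\|\teps\|^2+d),
\end{align*}
\[
\mathrm{Var}(H_{\bm{b}}\mid\teps)\lesssim\frac1t,\qquad
\mathrm{Var}(H_{\bm{D}}\mid\teps)\lesssim
\frac{\|\teps\|^2}{t}+\frac{\|\bm{D}\|_F^2}{t^2}.
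\]
\end{lemma}

\begin{proof}
The conditional distribution is the usual normal regression. The two
conditional means are
\[
\frac{\sqrt V}{1+s}\,\bm{b}'\teps,\qquad
\frac{V}{(1+s)^2}\,\teps'\bm{D}\teps+\left(1-\frac V{1+s}\right)\tr\bm{D}.
\]
The variances are $a\|\bm{b}\|^2/(t^2V)$ and
$(4a^3\|\bm{D}\teps\|^2+2a^2\|\bm{D}\|_F^2)/(t^4V^2)$, and $a\le2t$.
\end{proof}

The effect of such noise on the distribution of the data is controlled by
Pinsker's inequality. Since $c-1-\log c\le(c-1)^2$ for $c\ge1/2$,
\begin{equation}
\label{tv}
\TV\{\mathrm{N}_p(\bm{0},c\bm{I}),\mathrm{N}_p(\bm{0},\bm{I})\}
\le\sqrt p\,|c-1|/2,\qquad c\ge1/2.
\end{equation}
We shall also perturb a small random collection of blocks.

\begin{lemma}
\label{lem:sparse}
Partition $\beps\sim\mathrm{N}_p(\bm{0},\bm{I})$ into blocks $\beps_k$ of sizes
$d_k$. Independently for each $k$, draw $\xi_k\sim\mathrm{Bernoulli}(\eta)$,
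$0<\eta<1$, and let $\bm{Z}_k$ be $\xi_k$ times an independent
$\mathrm{N}_{d_k}(\bm{0},s\bm{I})$ vector. Define
\[
w_k(\bm{e})=(1+s)^{-d_k/2}e^{a\|\bm{e}\|^2/2},\qquad
\bar w_k=\frac{w_k}{1-\eta+\eta w_k}.
\]
\begin{enumerate}
\item[(i)] The $\teps_k$ are independent, with densities $1-\eta+\eta w_k$
relative to the standard normal distribution, and
\[
\TV(\teps,\beps)^2\le
\exp\Bigl\{\eta^2\sum_k\E(w_k(\beps_k)-1)^2\Bigr\}-1 .
\]
\item[(ii)] Given $\teps$, the pairs $(\xi_k,\bm{Z}_k)$ are independent and
$\Pr(\xi_k=1\mid\teps)=\eta\bar w_k(\teps_k)$. Given also $\xi_k=1$, we have
$\bm{Z}_k\sim\mathrm{N}_{d_k}(a\teps_k,a\bm{I})$. Moreover
$|\bar w_k-1|\le|w_k-1|$.
\item[(iii)] There is an absolute $c_0>0$ such that, if $s\sqrt{d_k}\le c_0$,
both $w_k(\beps_k)-1$ and $w_k(\teps_k)-1$ have $L^4$ norm
$\lesssim s\sqrt{d_k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $w_k$ is the density of $\mathrm{N}(\bm{0},(1+s)\bm{I})$ relative
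to $\mathrm{N}(\bm{0},\bm{I})$. The product form of the $\chi^2$ divergence
gives (i), and Bayes' formula gives (ii). For (iii), write
\[
\log w_k(\beps_k)=\frac a2(\|\beps_k\|^2-d_k)+\frac{d_k}2\{a-\log(1+s)\}.
\]
The second term is $O(d_ks^2)$, and $(\chi^2_d-d)/\sqrt d$ has uniformly
bounded exponential moments near zero. Since $|e^x-1|\le|x|e^{|x|}$, the $L^8$
norm of $w_k(\beps_k)-1$ is $\lesssim s\sqrt{d_k}$. The Cauchy--Schwarz
inequality with the density in (i) gives the bound for $\teps_k$.
\end{proof}

\section{Estimators of matrix-weighted losses}
\label{sec:3}

\subsection{From perturbed data to the original data}
\label{sec:3.1}

The construction in this subsection does not use normality. Let $\omega$ denote
the data, and let $\tilde\omega=\Psi(\omega,U)$ be a perturbed version, where
$U$ is independent randomness that we can simulate. Let $\mathcal{D}_q$,
$q\ge2$, be the set of nonnegative definite $q\times q$ matrices of trace one.
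We wish to estimate
\[
f(\omega)=\tr\{\bm{G}(\omega)\brho(\omega)\}.
\]
Here $\bm{G}$ is a known function with symmetric values and $\|\bm{G}\|\le1$.
The function $\brho$ takes values in $\mathcal{D}_q$ and is unknown, since it
involves $\btheta$. Suppose that a statistic $T(\omega,U)\in[-1,1]$ estimating
$f(\tilde\omega)$ is available, and define
\[
v=\E\{T(\omega,U)-f(\tilde\omega)\}^2,\qquad
\tau=\TV(\tilde\omega,\omega),\qquad
\kappa=\E\|\brho(\tilde\omega)-\brho(\omega)\|_1 .
\]
The number $\tau$ compares only the marginal distributions. We assume no
relation between $\bm{G}(\tilde\omega)$ and $\bm{G}(\omega)$, so $T$ itself may
be useless as an estimator of $f(\omega)$.

For a positive definite $\bm{A}\in\mathcal{D}_q$, define
\begin{equation}
\label{update}
\bm{A}^+=\frac{\exp\{\log\bm{A}+(T-\tr\bm{G}\bm{A})\bm{G}\}}
{\tr\exp\{\log\bm{A}+(T-\tr\bm{G}\bm{A})\bm{G}\}},\qquad
\mathcal{U}(\bm{A};\bm{G},T)=\Bigl(1-\frac1q\Bigr)\bm{A}^++\frac{\bm{I}_q}{q^2}.
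\end{equation}
Generate $\omega_0=\omega$ and $\omega_k=\Psi(\omega_{k-1},U_k)$ with
independent copies $U_k$ of $U$. Let $\bm{A}_j$ be obtained from $\bm{I}_q/q$ by
applying $\mathcal{U}$ with the pairs
\[
\bigl(\bm{G}(\omega_k),\,T(\omega_{k-1},U_k)\bigr),\qquad k=j,j-1,\ldots,1,
\]
in this order, so that the most heavily perturbed data are used first. Thus
$\bm{A}_0=\bm{I}_q/q$. The estimator is
\begin{equation}
\label{fhat}
\hat f=\frac1N\sum_{j=0}^{N-1}\tr\{\bm{G}(\omega)\bm{A}_j\}.
\end{equation}

\begin{theorem}
\label{th:transfer}
For $1\le N\le q$, we have $|\hat f|\le1$ and
\[
\E\{\hat f-f(\omega)\}^2\le v+10\left(\tau+\kappa+\frac1N\right)\log q .
\]
\end{theorem}

Only the effect of one perturbation enters this bound. The distribution of
$\omega_{N-1}$ may be very far from that of $\omega$.

\begin{proof}
Each $\bm{A}_j$ lies in $\mathcal{D}_q$, so $|\hat f|\le1$. Put
$J(\bm{A},\brho)=-\tr(\brho\log\bm{A})$. If $\bm{A},\brho\in\mathcal{D}_q$ and
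$\bm{A}\ge\bm{I}_q/q^2$, then
\begin{equation}
\label{range}
0\le J(\bm{A},\brho)\le2\log q,\qquad \|\log\bm{A}\|\le2\log q .
\end{equation}
Write $y=\tr\bm{G}\brho$, $\hat y=\tr\bm{G}\bm{A}$ and $\lambda=T-\hat y$. The
Golden--Thompson inequality
$\tr e^{\bm{H}_1+\bm{H}_2}\le\tr(e^{\bm{H}_1}e^{\bm{H}_2})$ and Hoeffding's
lemma give
\[
\log\tr\exp(\log\bm{A}+\lambda\bm{G})\le\log\tr(\bm{A}e^{\lambda\bm{G}})
\le\lambda\hat y+\lambda^2/2 .
\]
In the second step, $\tr(\bm{A}e^{\lambda\bm{G}})$ is the moment generating
function of a distribution on the eigenvalues of $\bm{G}$ with mean $\hat y$.
Hence
\[
J(\bm{A}^+,\brho)-J(\bm{A},\brho)\le\lambda(\hat y-y)+\frac{\lambda^2}2
=\frac{(T-y)^2-(\hat y-y)^2}2 .
\]
Since the logarithm is operator monotone and $-\log(1-1/q)\le2/q$,
\begin{equation}
\label{onestep}
J(\mathcal{U}(\bm{A};\bm{G},T),\brho)\le J(\bm{A},\brho)
+\frac{(T-y)^2-(\hat y-y)^2}2+\frac2q .
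\end{equation}

Let
\[
\Phi_j=\E J(\bm{A}_j,\brho(\omega)),\qquad
r_j=\E[\tr\{\bm{G}(\omega)\bm{A}_j\}-f(\omega)]^2 .
\]
Define $\tilde{\bm{A}}_j$, $\tilde\Phi_j$ and $\tilde r_j$ in the same way with
$(\omega_1,U_2,U_3,\ldots)$ in place of $(\omega,U_1,U_2,\ldots)$. The
distributions of these two sequences are at total variation distance $\tau$.
By (\ref{range}),
\[
\tilde\Phi_j\le\Phi_j+2\tau\log q,\qquad \tilde r_j\ge r_j-4\tau .
\]
By construction,
$\bm{A}_{j+1}=\mathcal{U}(\tilde{\bm{A}}_j;\bm{G}(\omega_1),T(\omega,U_1))$.
Using (\ref{range}), and then (\ref{onestep}) with $\brho=\brho(\omega_1)$, we
obtain
\begin{align*}
\Phi_{j+1}&\le\E J(\bm{A}_{j+1},\brho(\omega_1))+2\kappa\log q
\le\tilde\Phi_j+\frac{v-\tilde r_j}2+\frac2q+2\kappa\log q\\
&\le\Phi_j+\frac{v-r_j}2+2\tau+2(\tau+\kappa)\log q+\frac2q .
\end{align*}
Sum over $j<N$. Since $\Phi_0=\log q$ and $\Phi_N\ge0$,
\[
\frac1N\sum_{j<N}r_j\le v+4\tau+4(\tau+\kappa)\log q+\frac4q+\frac{2\log q}N .
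\]
Jensen's inequality and $\log q\ge\log2$ complete the proof.
\end{proof}

\begin{remark}
The estimators in this article are randomized. They need $O(p)$ evaluations of
the given rules and $O(p^2)$ updates (\ref{update}). Taking the conditional
expectation given $(\bm{X},S)$ gives nonrandomized estimators with the same
risk bounds.
\end{remark}

\subsection{Nearly block diagonal weights and unrestricted weights}
\label{sec:3.2}

To apply Theorem~\ref{th:transfer} to (\ref{Q}), take $\omega=(\bm{X},S)$,
$q=p+1$, $N=p$ and
\begin{equation}
\label{state}
\bm{u}=\frac{\beps}{\|\beps\|},\qquad
\brho=\frac12\begin{pmatrix}\bm{u}\bm{u}'&\bm{u}\\ \bm{u}'&1\end{pmatrix}.
\end{equation}
For $\|\bm{b}\|\le1$ and $\|\bm{D}\|\le2$, the choices
\begin{equation}
\label{tests}
\bm{G}=\begin{pmatrix}\bm{0}&\bm{b}\\ \bm{b}'&0\end{pmatrix},\qquad
\bm{G}=\begin{pmatrix}\bm{D}/2&\bm{0}\\ \bm{0}'&0\end{pmatrix}
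\end{equation}
give the targets $\bm{b}'\bm{u}$ and $\bm{u}'\bm{D}\bm{u}/4$. Put
$\bm{b}=\bm{B}\bm{g}/\|\bm{g}\|$, with $\bm{b}=\bm{0}$ if $\bm{g}=\bm{0}$. In
Appendices~\ref{app:block} and \ref{app:full} we specify the perturbations and
the statistics $T$, and obtain estimators $\hat f_1,\hat f_2\in[-1,1]$ of
$f_1=\bm{b}'\bm{u}$ and $f_2=\bm{u}'\bm{B}\bm{u}$. We then set
\begin{equation}
\label{Qhat}
\hat Q=\bm{g}'\bm{B}\bm{g}+2\sqrt p\,\hat\sigma\|\bm{g}\|\hat f_1
+p\hat\sigma^2\hat f_2 ,
\end{equation}
and measure its accuracy by
\[
\mathcal{R}(\btheta,\sigma^2)=
\E\left[\frac{(\hat Q-Q)^2}{p\sigma^2(p\sigma^2+\|\bm{g}\|^2)}\right].
\]
The trivial choice $\hat f_1=\hat f_2=0$ gives $\mathcal{R}\lesssim1$. If
$\mathcal{R}\to0$, then $(\hat Q-Q)/(p\sigma^2+\|\bdelta-\btheta\|^2)\to0$ in
probability.

For $m\ge1$, we say that a rule $\bm{B}$ satisfies condition $(\mathrm{B}_m)$
if there is a known, nonrandom partition of the coordinates into blocks of size
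at most $m$ such that, for all data,
\[
\sum_{i,j\ \text{in different blocks}}B_{ij}^2\le m .
\]
The entries within the blocks are unrestricted. Every rule with
$\|\bm{B}\|\le1$ satisfies $(\mathrm{B}_p)$.

\begin{theorem}
\label{th:block}
There is an absolute constant $K_0$ with the following property. Let $\bdelta$
be any estimator, and let $\bm{B}$ be any symmetric rule with $\|\bm{B}\|\le1$
that satisfies $(\mathrm{B}_m)$. Then the estimator (\ref{Qhat}) constructed in
Appendix~\ref{app:block} satisfies
\[
\sup_{\btheta,\sigma^2}\mathcal{R}(\btheta,\sigma^2)\le K_0\Gamma_m,\qquad
\Gamma_m=\left(\frac{m\log^2p}{p}\right)^{1/5}+\frac1n .
\]
\end{theorem}

The bound tends to zero when $n\to\infty$ and $m=o(p/\log^2p)$. The following
examples concern $\bm{0}\le\bm{B}\le\bm{I}_p$.
\begin{itemize}
\item Diagonal weights satisfy $(\mathrm{B}_1)$. So do the normalized inverses
of the positive definite matrices in \cite{KS,Hara}, which are a multiple of
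$\bm{I}_p$ plus a matrix of rank one.
\item A diagonal matrix plus an arbitrary symmetric matrix of rank $r\ge1$
satisfies $(\mathrm{B}_{2r})$. By interlacing, at most $r$ entries of the
diagonal summand lie outside $[0,1]$. Replacing them by zero leaves a remainder
of rank at most $2r$ and norm at most one.
\item A band matrix with $B_{ij}=0$ for $|i-j|>r$ satisfies $(\mathrm{B}_m)$
with $m=\lceil\sqrt{2rp}\,\rceil$. For consecutive blocks of size $m$, at most
$2rp/m$ rows have off-block entries, and each row has norm at most one.
\end{itemize}

The next theorem requires no structure. It holds at every mean vector, but on
average over the noise level.

\begin{theorem}
\label{th:full}
Let $\bdelta$ be any estimator and $\bm{B}$ any symmetric rule with
$\|\bm{B}\|\le1$. Given $h>0$, put $m=h^{-2}+p/n+\log^2p$. Then the estimator
(\ref{Qhat}) constructed in Appendix~\ref{app:full} satisfies, with an absolute
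constant $K_0$,
\[
\sup_{\btheta\in\mathbb{R}^p}\ \sup_{\lambda_0\in\mathbb{R}}\
\frac1h\int_{\lambda_0}^{\lambda_0+h}\mathcal{R}(\btheta,e^{\lambda})\,d\lambda
\le K_0\Gamma_m .
\]
The estimator depends on $h$ but not on $\lambda_0$.
\end{theorem}

This bound tends to zero when $p\to\infty$, $n/\log^2p\to\infty$ and
$h\sqrt p/\log p\to\infty$. Even with $\btheta$ known, $\bm{X}$ determines
$\log\sigma^2$ only to within order $p^{-1/2}$. The averaging interval
therefore need exceed this resolution by little more than a logarithmic factor.

\section{Estimators of coordinatewise losses}
\label{sec:4}

Standard errors and intervals are often judged by losses that are not
quadratic. For each $i$, let $\ell_i(\bm{X},S;\cdot)$ be a real function
satisfying
\begin{equation}
\label{lip}
|\ell_i(\bm{X},S;x)-\ell_i(\bm{X},S;y)|\le|x-y|,\qquad x,y\in\mathbb{R}.
\end{equation}
Its dependence on the whole data set is arbitrary. We consider
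\[
L=\frac1p\sum_{i=1}^p\ell_i(\bm{X},S;\theta_i).
\]
Examples are the mean absolute error of any estimator, the part of that error
arising on any selected set of coordinates, and the mean distance of the
$\theta_i$ from any reported intervals.

\begin{theorem}
\label{th:coord}
There are absolute constants $K_1,c_1>0$ such that the following hold.
\begin{enumerate}
\item[(i)] For every family $(\ell_i)$ satisfying (\ref{lip}), there is an
estimator $\hat L$ with
\[
\sup_{\btheta,\sigma^2}\sigma^{-2}\E(\hat L-L)^2
\le K_1\left(\frac1{\log p}+\frac1{\sqrt n}\right).
\]
\item[(ii)] For $\ell_i(\bm{X},S;x)=|x|$, every estimator $\hat L$ has
\[
\sup_{\btheta,\sigma^2}\sigma^{-2}\E(\hat L-L)^2
\ge c_1\left(\frac1{\log p}+\frac1{\sqrt n}\right).
\]
\end{enumerate}
\end{theorem}

Thus no loss of this kind is harder to estimate, in order of magnitude, than
the absolute error of the constant estimator $\bm{0}$. The logarithmic term in
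(ii) is due to Cai and Low~\cite{CL}. The proof of (i), in
Appendix~\ref{app:coord}, applies Theorem~\ref{th:transfer} with diagonal
matrices $\brho$. The statistic $T$ is a deconvolution estimator based on about
$p^{1/4}$ perturbed coordinates.

\section{Applications to confidence sets}
\label{sec:5}

For $0<\alpha<1$, choose $c_\alpha\in(0,1]$ such that
$\Pr(\chi^2_n/n<c_\alpha)\le\alpha/2$ for all $n$.

\subsection{Ellipsoids shaped by estimated MSE matrices}

Let $\hat{\bm{M}}(\bm{X},S)$ be positive definite, and put
$\bm{B}=\lambda_{\min}(\hat{\bm{M}})\hat{\bm{M}}^{-1}$. We do not assume that
$\hat{\bm{M}}$ estimates anything well. Define
\[
\Delta=\frac1{c_\alpha}\left(\frac{2K_0\Gamma_m}\alpha\right)^{1/2}
\{p\hat\sigma^2(p\hat\sigma^2+\|\bm{g}\|^2)\}^{1/2},
\]
\[
C=\{\bm{\vartheta}:(\bdelta-\bm{\vartheta})'\bm{B}(\bdelta-\bm{\vartheta})
\le\hat Q+\Delta\}.
\]

\begin{corollary}
\label{cor:ellipsoid}
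Under the conditions of Theorem~\ref{th:block}, for all $p\ge3$, $n\ge1$,
$\btheta$ and $\sigma^2$,
\[
\Pr(\btheta\in C\ \text{ and }\ \hat Q+\Delta\le Q+2\Delta)\ge1-\alpha .
\]
For unrestricted $\hat{\bm{M}}$, with $\hat Q$ and $m$ as in
Theorem~\ref{th:full}, the same inequality holds for every $\btheta$ when the
probability is averaged over any interval of $\log\sigma^2$ of length $h$.
\end{corollary}

\begin{proof}
By Markov's inequality,
$(\hat Q-Q)^2\le(2K_0\Gamma_m/\alpha)\,p\sigma^2(p\sigma^2+\|\bm{g}\|^2)$ with
probability at least $1-\alpha/2$, in the respective sense. If also
$V\ge c_\alpha$, then $|\hat Q-Q|\le\Delta$.
\end{proof}

An oracle who knew $\btheta$ would use the critical value $Q$. Suppose that
$\Gamma_m\to0$, that the condition number of $\hat{\bm{M}}$ is bounded, and that
$\|\bdelta-\btheta\|^2/(p\sigma^2)$ is bounded away from zero in probability.
Then $(\hat Q+\Delta)/Q\to1$ in probability, with $\sigma^2$ averaged as above
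in the unrestricted case. Every axis of $C$ is then $1+o_P(1)$ times that of
the smallest ellipsoid with the same center and shape that contains $\btheta$.

\begin{remark}
The shape can matter exponentially. Let $p,n\to\infty$, let half of the
$\theta_i$ vanish, and let the others exceed $4\sigma\sqrt{\log p}$ in absolute
value. Let $\bdelta$ be hard thresholding at $2\hat\sigma\sqrt{\log p}$. For
fixed $K>1$, take a diagonal $\bm{B}$ with entries $1/K$ on the selected
coordinates and $1$ on the others. The selection is exact with probability
tending to one, so $\|\bdelta-\btheta\|^2\sim p\sigma^2/2$ and
$Q\sim p\sigma^2/(2K)$. The volume of $C$ is therefore $K^{-p/4}e^{o_P(p)}$
times that of the smallest ball about $\bdelta$ containing $\btheta$.
\end{remark}

\subsection{The fraction of intervals that fail to cover}

Let $[A_i,B_i]$, $i=1,\ldots,p$, be intervals computed from $(\bm{X},S)$ in any
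way. For $\zeta\ge0$, put
\[
F_\zeta=\frac1p\,\#\{i:\theta_i\notin[A_i+\zeta\hat\sigma,\,B_i-\zeta\hat\sigma]\},
\]
where an interval with reversed endpoints is empty. Then $F_0$ is the realized
fraction of failures.

\begin{corollary}
\label{cor:intervals}
For each $\zeta>0$ there is a statistic $\hat F$ such that, for all $\btheta$
and $\sigma^2$,
\[
\Pr(F_0-e\le\hat F\le F_\zeta+e)\ge1-\alpha,\qquad
e=\frac1\zeta\left\{\frac{2K_1}{\alpha c_\alpha}
\left(\frac1{\log p}+\frac1{\sqrt n}\right)\right\}^{1/2}.
\]
\end{corollary}

\begin{proof}
Take
$\ell_i(x)=\{\zeta\hat\sigma-\mathrm{dist}(x,\mathbb{R}\setminus[A_i,B_i])\}_+$.
Then (\ref{lip}) holds and $F_0\le L/(\zeta\hat\sigma)\le F_\zeta$. Put
$\hat F=\hat L/(\zeta\hat\sigma)$, and use Theorem~\ref{th:coord}(i) and
Markov's inequality.
\end{proof}

\section{Concluding remarks}
\label{sec:6}

We have shown that the error of an arbitrary estimator can be assessed in
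metrics and losses selected from the same data. The ellipsoids of Carter et
al., Wan et al.\ and Hara can therefore be given valid critical values, and so
can their analogues with discontinuous centers and nearly block diagonal
weights.

The main open question is whether Theorem~\ref{th:full} holds at each fixed
$\sigma^2$. Our method does not decide this. For a general weight matrix, the
statistic $H_{\bm{D}}$ needs $t\gg p^{-1/2}$ to be informative, whereas
(\ref{tv}) needs $t\ll p^{-1/2}$. The block structure and the averaging are two
ways of separating these scales. We also do not claim that the exponent $1/5$
is optimal.

The bounds hold in finite samples, but they are worst-case bounds with
unoptimized constants. They do not show an improvement over the $F$ ellipsoid
at the small dimensions used in the simulations of \cite{Hara}, and we have not
studied the procedures numerically.

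\section*{Appendix}
\appendix

Throughout the Appendix, each statistic $T$ is truncated to $[-1,1]$ before
use. This does not increase $v$, because its target lies in that interval.

\section{Proof of Theorem \ref{th:block}}
\label{app:block}

By rescaling we may analyze the case $\sigma=1$. We have
$Q=\bm{g}'\bm{B}\bm{g}+2\|\bm{g}\|\|\beps\|f_1+\|\beps\|^2f_2$, and
\begin{align*}
\sqrt p\,\hat\sigma\hat f_1-\|\beps\|f_1
&=\sqrt p\,(\hat f_1-f_1)+\sqrt p\,(\hat\sigma-1)\hat f_1-(\|\beps\|-\sqrt p)f_1,\\
p\hat\sigma^2\hat f_2-\|\beps\|^2f_2
&=p(\hat f_2-f_2)+p(\hat\sigma^2-1)\hat f_2-(\|\beps\|^2-p)f_2 .
\end{align*}
Since $f_i$ and $\hat f_i$ lie in $[-1,1]$,
\begin{equation}
\label{reduce}
\mathcal{R}\lesssim\E(\hat f_1-f_1)^2+\E(\hat f_2-f_2)^2+\frac1n+\frac1p .
\end{equation}

Put $\gamma=(m\log^2p/p)^{1/5}$, and let $\gamma_0$ be a small absolute
constant. If $\gamma>\gamma_0$, take $\hat f_1=\hat f_2=0$. Assume from now on
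that $\gamma\le\gamma_0$. Since $m\ge1$,
\begin{equation}
\label{gamma}
\frac{\log p}{\sqrt p}\le\gamma^{5/2}.
\end{equation}
Write $\bm{B}=\bm{B}_{\rm in}+\bm{B}_{\rm off}$, where $\bm{B}_{\rm in}$ is the
block diagonal part. Then $\|\bm{B}_{\rm in}\|\le1$, $\|\bm{B}_{\rm off}\|\le2$
and $\|\bm{B}_{\rm off}\|_F^2\le m$. We estimate $\bm{b}'\bm{u}$,
$\bm{u}'\bm{B}_{\rm off}\bm{u}/4$ and $\bm{u}'\bm{B}_{\rm in}\bm{u}/4$ by three
applications of (\ref{fhat}). The first is $\hat f_1$. Four times the sum of
the other two, truncated to $[-1,1]$, is $\hat f_2$.

All three perturbations have the form $(\bm{X},S)\mapsto(\bm{X}+\bm{Z},S)$, so
we may apply Theorem~\ref{th:transfer} conditionally on $S$. The event
$V\notin[1/2,2]$ contributes $O(1/n)$ to (\ref{reduce}). Also
$(\log q)/N\lesssim\gamma$. It is therefore enough to show, in each case and for
$V\in[1/2,2]$, that
\begin{equation}
\label{goal}
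v\lesssim\gamma+(V-1)^2,\qquad(\tau+\kappa)\log p\lesssim\gamma .
\end{equation}

We use two elementary bounds. With $\tilde{\bm{u}}=\teps/\|\teps\|$, we have
$\|\tilde{\bm{u}}-\bm{u}\|\le2\|\bm{Z}\|/\|\beps\|$. Moreover
$\|\bm{y}\bm{y}'-\bm{z}\bm{z}'\|_1\le2\|\bm{y}-\bm{z}\|$ for unit vectors,
$\bm{Z}$ is independent of $\beps$, and $\E\|\beps\|^{-2}=1/(p-2)$. Hence
\begin{equation}
\label{kappa}
\kappa\lesssim(\E\|\bm{Z}\|^2/p)^{1/2}.
\end{equation}
For the noise in either Lemma~\ref{lem:dense} or Lemma~\ref{lem:sparse},
expanding $\|\beps+\bm{Z}\|^2$ gives
\begin{equation}
\label{norm}
\E(\|\teps\|/\sqrt p-1)^2\le\E(\|\teps\|^2/p-1)^2\lesssim t^2+1/p .
\end{equation}
This allows us to replace $\tilde{\bm{u}}$ by $\teps/\sqrt p$ when bounding $v$.

\medskip\noindent
{\it The linear and off-block terms.}
Take $\bm{Z}\sim\mathrm{N}_p(\bm{0},t\hat\sigma^2\bm{I})$ with
\[
t=t_1=\frac{\gamma}{\sqrt p\,\log p}.
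\]
Use $T=H_{\bm{b}}/\sqrt p$ and $T=H_{\bm{B}_{\rm off}}/(4p)$, respectively. Here
$\bm{b}$ and $\bm{B}_{\rm off}$ are evaluated at $(\bm{X}+\bm{Z},S)$, so they
are fixed given $\teps$. Lemma~\ref{lem:dense} and (\ref{norm}) give
\begin{equation}
\label{vdense}
v\lesssim(V-1)^2+t^2+\frac1{pt}+\frac m{p^2t^2}.
\end{equation}
The last term equals $\gamma^3$, and $1/(pt_1)\le\gamma^{3/2}$ by
(\ref{gamma}). By (\ref{tv}), $\tau\le t_1\sqrt p=\gamma/\log p$. By
(\ref{kappa}) and (\ref{gamma}),
$\kappa\log p\lesssim\sqrt{t_1}\log p\le\gamma^{7/4}$. This proves
(\ref{goal}).

\medskip\noindent
{\it The block diagonal term.}
Use the noise of Lemma~\ref{lem:sparse}, for the partition in
$(\mathrm{B}_m)$, with
\[
t=\sqrt{\gamma/m},\qquad\eta=\gamma^3/\log^2p .
\]
These values satisfy $\eta t=t_1$ and $1/(\eta pt^2)=\gamma$. Since
$s\sqrt{d_k}\le2\sqrt{\gamma_0}$, Lemma~\ref{lem:sparse}(iii) applies if
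$\gamma_0$ is small. By parts (i) and (iii),
$\tau\lesssim\eta t\sqrt p=\gamma/\log p$. By (\ref{kappa}),
$\kappa\lesssim\sqrt{\eta t}=\sqrt{t_1}$. The second inequality in (\ref{goal})
follows as before.

Let $\bm{D}_k$ be the $k$th diagonal block of $\bm{B}(\bm{X}+\bm{Z},S)$, and let
$H_k$ be the statistic $H_{\bm{D}_k}$ computed from $\bm{Z}_k$. Take
\[
T=\frac1{4\eta p}\sum_k\xi_kH_k .
\]
Put $\bar H_k=\E[H_k\mid\teps,\xi_k=1]$. By Lemma~\ref{lem:sparse}(ii),
\[
4\,\E[T\mid\teps]=\frac1p\sum_k\bar w_k(\teps_k)\bar H_k .
\]
Lemma~\ref{lem:dense} gives $|\bar H_k|\lesssim\|\teps_k\|^2+d_k$ and
\[
|\bar w_k\bar H_k-\teps_k'\bm{D}_k\teps_k|
\lesssim(|w_k-1|+|V-1|+t)(\|\teps_k\|^2+d_k).
\]
The last factor has $L^4$ norm $\lesssim d_k$. By
Lemma~\ref{lem:sparse}(iii), the right side therefore has $L^2$ norm
$\lesssim d_k(t\sqrt m+|V-1|)$. Minkowski's inequality yields
\[
\E\bigl(4\,\E[T\mid\teps]-\teps'\bm{B}_{\rm in}\teps/p\bigr)^2
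\lesssim\gamma+(V-1)^2 .
\]
No independence of the matrices $\bm{D}_k$ is used here. Given $\teps$, they
are fixed and the summands of $T$ are independent. Hence
\begin{align*}
\E\,\mathrm{Var}(T\mid\teps)
&\le\frac1{\eta p^2}\sum_k
\E\bigl[\bar w_k\{\bar H_k^2+\mathrm{Var}(H_k\mid\teps,\xi_k=1)\}\bigr]\\
&\lesssim\frac1{\eta p^2}\sum_k\Bigl(d_k^2+\frac{d_k}{t^2}\Bigr)
\lesssim\frac1{\eta pt^2}=\gamma ,
\end{align*}
where we used $d_k\le m\le t^{-2}$. Together with (\ref{norm}), this proves
(\ref{goal}) and the theorem.
\hfill\qed

\section{Proof of Theorem \ref{th:full}}
\label{app:full}

Fix $\btheta$, and let $\log\sigma^2$ be uniform on
$[\lambda_0,\lambda_0+h]$. We apply Theorem~\ref{th:transfer} to the resulting
mixture distribution of $\omega=(\bm{X},S)$. This is legitimate because
(\ref{state}) does not involve $\sigma$. Put $\gamma=(m\log^2p/p)^{1/5}$. As
before, we take $\hat f_1=\hat f_2=0$ if $\gamma>1$. Otherwise set
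$t=(p\gamma)^{-1/2}\le1$ and perturb both parts of the data:
\[
\tilde\omega=(\bm{X}+\bm{Z},(1+t)S),\qquad
\bm{Z}\mid\omega\sim\mathrm{N}_p(\bm{0},t\hat\sigma^2\bm{I}).
\]
Use $T=H_{\bm{b}}/\sqrt p$ for $f_1$ and $T=H_{\bm{B}}/(4p)$ for $f_2/4$. Here
$\bm{b}$ and $\bm{B}$ are evaluated at $\tilde\omega$, and $\hat\sigma$ at
$\omega$. The resulting estimator of $f_2$ is truncated to $[-1,1]$.

We first bound $\tau$. For fixed $\sigma^2$, compare $\tilde\omega$ with an
observation from (\ref{model}) at variance $(1+t)\sigma^2$. Their second
components have the same distribution. Given that component, their first
components are normal with mean $\btheta$ and variances $(1+tV)\sigma^2$ and
$(1+t)\sigma^2$. By (\ref{tv}), their total variation distance is at most
$t\sqrt p\,\E|V-1|/2\le t\sqrt{p/n}$. Replacing $\sigma^2$ by $(1+t)\sigma^2$
changes the mixing distribution by at most $t/h$ in total variation. Hence
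\[
\tau\le t\left(\frac1h+\sqrt{\frac pn}\right)\le2t\sqrt m
=\frac{2\gamma^2}{\log p}.
\]
Next, (\ref{kappa}) gives $\kappa\lesssim\sqrt t$. Since $m\ge\log^2p$,
\[
\sqrt t\,\log p=\gamma\,(\log^2p/m)^{1/4}\le\gamma .
\]
Finally, condition on $(\sigma^2,S)$ and repeat the derivation of
(\ref{vdense}), using $\|\bm{B}\|_F^2\le p$. The event $V\notin[1/2,2]$
contributes $O(1/n)$, so
\[
v\lesssim\frac1n+t^2+\frac1{pt^2}\lesssim\frac1n+\gamma .
\]
Theorem~\ref{th:transfer} and the average of (\ref{reduce}) over $\sigma^2$ give
the result.
\hfill\qed

\section{Proof of Theorem \ref{th:coord}}
\label{app:coord}

{\it Proof of (i).}
Again take $\sigma=1$. Define
\[
\psi_i(x)=\frac{\ell_i(\bm{X},S;X_i-\hat\sigma x)-\ell_i(\bm{X},S;X_i)}{\hat\sigma},
\qquad F=\frac1p\sum_i\psi_i(\varepsilon_i/\hat\sigma).
\]
Each $\psi_i$ is an observable 1-Lipschitz function with $\psi_i(0)=0$, and
\[
L=\frac1p\sum_i\ell_i(\bm{X},S;X_i)+\hat\sigma F .
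\]
We obtain $\hat L$ by replacing $F$ with an estimator $\hat F\in[-2,2]$. Then
$(\hat L-L)^2\lesssim V+\|\beps\|^2/p$. By the Cauchy--Schwarz inequality, the
event $V\notin[1/2,2]$ contributes $O(n^{-1/2})$ to the risk. We now condition
on $V\in[1/2,2]$.

\medskip\noindent
{\it The matrices and the perturbation.}
Let $R=\lceil\log p\rceil$, let $\mathcal{X}$ be the set of multiples of $1/p$
in $[-R,R]$, and let $[x]$ be a point of $\mathcal{X}$ nearest to $x$. We use
diagonal matrices indexed by $(i,x)\in\{1,\ldots,p\}\times\mathcal{X}$, so that
$q\ge p$ and $\log q\lesssim\log p$. The matrix $\brho$ has entry $1/p$ at each
$(i,[\varepsilon_i/\hat\sigma])$ and zeros elsewhere. The matrix $\bm{G}$ has
entries $\psi_i(x)/R$. Then
\begin{equation}
\label{round}
Rf=\frac1p\sum_i\psi_i([\varepsilon_i/\hat\sigma]),\qquad
\E(Rf-F)^2\lesssim p^{-2},
\end{equation}
by the Lipschitz condition and the normal tail bound. We take $N=p$, and let
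$\hat F$ be $R\hat f$ truncated to $[-2,2]$. The bound
$|F|\le p^{-1}\sum_i|\varepsilon_i|/\hat\sigma$ has a right side with mean below
$2$ and variance at most $2/p$. Hence
\begin{equation}
\label{clip}
\E(\hat F-F)^2\lesssim R^2\E(\hat f-f)^2+1/p .
\end{equation}

Leave $S$ unchanged, and use the noise of Lemma~\ref{lem:sparse} with blocks of
size one, $t=1/100$ and $\eta=p^{-3/4}$. In terms of
$x_i=\tilde\varepsilon_i/\hat\sigma$, the density ratio in that lemma is
\[
w_V(x)=(1+tV)^{-1/2}e^{a_VVx^2/2}\le e^{x^2/50},\qquad a_V=\frac{tV}{1+tV}.
\]
The density of $x_i$ is at most $1+w_V$ times a centered normal density of
variance at most $2$. In particular,
\begin{equation}
\label{moment}
\E[(1+x_i^2)^2e^{4x_i^2/50}]\lesssim1 ,
\end{equation}
and (\ref{round}) also holds at the perturbed data.
Lemma~\ref{lem:sparse}(i) gives $\tau\lesssim\eta\sqrt p=p^{-1/4}$. Only the
perturbed coordinates change $\brho$, so $\kappa\le2\eta$.

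\medskip\noindent
{\it The statistic $T$.}
From now on $\psi_i$ is evaluated at the perturbed data, and $w_1$ and $a_1$
denote $w_V$ and $a_V$ at $V=1$. The function $\phi_i=\psi_i/w_1$ is integrable,
and it is bounded and Lipschitz with absolute constants. Fix a real Schwartz
function $k$ with integral one whose Fourier transform is supported in
$[-1,1]$. Let $\phi_i^\nu$ be the convolution of $\phi_i$ with
$\nu k(\nu\,\cdot)$, where
\[
\nu^2=c\min(\log p,\sqrt n)
\]
and $c\le1/1000$ is a small absolute constant. Then
$\|\phi_i^\nu-\phi_i\|_\infty\lesssim1/\nu$, and $\phi_i^\nu$ and its first
derivative are bounded by absolute constants. By Bernstein's inequality for
band-limited functions, each differentiation multiplies the supremum norm by at
most $\nu$.

For real $\beta$, define
$P_\beta\phi_i^\nu=\sum_{j\ge0}\beta^j(\phi_i^\nu)^{(2j)}/j!$. It follows that
\begin{equation}
\label{heat}
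\|P_\beta\phi_i^\nu\|_\infty\lesssim e^{|\beta|\nu^2},\qquad
\|P_\beta\phi_i^\nu-\phi_i\|_\infty\lesssim e^{|\beta|\nu^2}/\nu .
\end{equation}
The operator $P_\beta$ multiplies the Fourier transform at frequency $y$ by
$e^{-\beta y^2}$. Thus $P_{\beta_1}P_{\beta_2}=P_{\beta_1+\beta_2}$, and for
$\beta>0$ it is convolution with $\mathrm{N}(0,2\beta)$. Put
\[
\Lambda_i(z)=(P_{-1/(2a_1)}\phi_i^\nu)(z/a_1),\qquad
T=\frac1{R\eta p}\sum_i\xi_i\Lambda_i(Z_i/\hat\sigma).
\]
Since $1/(2a_1)<51$, we have
$\|\Lambda_i\|_\infty^2\lesssim e^{102\nu^2}\le p^{1/8}$.

\medskip\noindent
{\it The error of $T$.}
Given $\teps$ and $\xi_i=1$, we have
$Z_i/\hat\sigma\sim\mathrm{N}(a_Vx_i,a_V/V)$. The conditional mean of
$\Lambda_i(Z_i/\hat\sigma)$ is therefore
\[
\bar\Lambda_i=(P_\beta\phi_i^\nu)(a_Vx_i/a_1),\qquad
\beta=\frac{a_V}{2Va_1^2}-\frac1{2a_1}.
\]
For $V\in[1/2,2]$, the mean value theorem gives $|\beta|\le K|V-1|$ with an
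absolute constant $K$, and
\[
|a_V/a_1-1|\lesssim|V-1|,\qquad
|w_V(x)-w_1(x)|\lesssim|V-1|(1+x^2)e^{x^2/50}.
\]
Since $w_1\phi_i=\psi_i$, it follows from (\ref{heat}) that
\[
|w_V(x_i)\bar\Lambda_i-\psi_i(x_i)|\lesssim(1+x_i^2)e^{x_i^2/50}
\left(\frac{e^{K|V-1|\nu^2}}\nu+|V-1|\right).
\]
This bound is uniform over the possible functions $\psi_i$, so their dependence
on $\teps$ causes no difficulty.

By Lemma~\ref{lem:sparse}(ii),
$R\,\E[T\mid\teps]=p^{-1}\sum_i\bar w_V(x_i)\bar\Lambda_i$, where
$\bar w_V=w_V/(1-\eta+\eta w_V)$. Since $\eta\le1/2$, we have
$\bar w_V\le2w_V$ and $|\bar w_V-w_V|\le2\eta w_V(1+w_V)$. Conditional
independence gives
$R^2\,\E\,\mathrm{Var}(T\mid\teps)\lesssim p^{1/8}/(\eta p)=p^{-1/8}$.
Combining these facts with (\ref{round}) and (\ref{moment}), we obtain
\[
R^2v\lesssim\frac{e^{2K|V-1|\nu^2}}{\nu^2}+(V-1)^2+p^{-1/8}.
\]
The other terms in Theorem~\ref{th:transfer} contribute $O(p^{-1/4}\log^3p)$ to
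(\ref{clip}).

It remains to integrate over $V$. For $|\lambda|\le1/4$ and all $n$, we have
$\E\exp\{\lambda\sqrt n(V-1)\}\le e^{2\lambda^2}$. Since $\nu^2\le c\sqrt n$,
the exponential above has bounded expectation if $2Kc\le1/4$. Thus
\[
\E(\hat L-L)^2\lesssim\nu^{-2}+n^{-1/2}+p^{-1/8}
\lesssim\frac1{\log p}+\frac1{\sqrt n}.
\]

\medskip\noindent
{\it Proof of (ii).}
Here $L=p^{-1}\sum_i|\theta_i|$. Cai and Low~\cite{CL} proved that, for
$\bm{X}\sim\mathrm{N}_p(\btheta,\bm{I}_p)$, the minimax mean squared error for
this functional over $\btheta\in\mathbb{R}^p$ is at least a positive constant
times $1/\log p$ for all large $p$. For each of the remaining values of $p$, the
minimax risk is positive by a two-point argument. At $\sigma=1$ the variable $S$
is only an independent randomization, so this lower bound applies to
(\ref{model}).

For the second term, put $\beta=1/(10\sqrt n)$. Let $P_0$ correspond to
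$\btheta=\bm{0}$ and $\sigma^2=1$. Let $P_1$ correspond to independent
$\theta_i\sim\mathrm{N}(0,\beta)$ and $\sigma^2=1-\beta$. Under both, $\bm{X}$ is
standard normal and independent of $S$. By (\ref{tv}) in dimension $n$, the two
distributions of $(\bm{X},S)$ are within $1/20$ in total variation. Under $P_0$
we have $L=0$. Under $P_1$, the Paley--Zygmund inequality gives
\[
P_1(L\ge\mu)\ge\frac1{2\pi}>\frac3{20},\qquad\mu=\sqrt{\beta/(2\pi)} .
\]
Hence either $P_0(\hat L\ge\mu/2)\ge1/20$, or
$P_1(L\ge\mu,\ \hat L<\mu/2)\ge1/20$. In both cases the maximum risk is at least
$\mu^2/80$, a constant multiple of $n^{-1/2}$. Combining the two lower bounds
proves (ii).
\hfill\qed

\end{document}
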